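# A sharp dimension condition for joint penalized estimation of mean and dispersion in proper dispersion models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study penalized likelihood estimation of the mean and the dispersion in a proper dispersion model with $m$ coefficients, of which $s$ are nonzero or unpenalized. Antoniadis, Gijbels, Lambert-Lacroix and Poggi obtained a local maximizer with error of order $\sqrt{m/n}$ when $m^4/n\to0$. We obtain the order $\sqrt{s/n}$ when $s^3/n^2\to0$ and $s\ln m\,(\ln n)^5/n\to0$. The setting is a smooth model with bounded covariates and true predictors, and design eigenvalues bounded away from zero. The SCAD or MCP tuning parameters must lie well above $\sqrt{\ln m/n}$ and well below the smallest penalized nonzero coefficient. Selection is consistent if they also dominate $s/n$. Over this class, $s=o(n^{2/3})$ cannot be relaxed to $s\le cn^{2/3}$ for any $c>0$. For the normal model with linear mean and log-linear variance, under polynomial margins in the other growth and tuning conditions, the sharp condition is instead $s^3/(n^2\ln n)\to0$. At that boundary there are designs on which least squares is consistent while the maximum likelihood estimator of the mean coefficients has error larger than $n$.

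**MSC subject classifications:** Primary 62F12; secondary 62J07, 62J12.

**Keywords and phrases:** Diverging dimension, Fisher-orthogonality, MCP, proper dispersion models, SCAD, variable selection.

## 1. Introduction

### 1.1. From varying dispersion to a diverging number of parameters

Covariates often affect the variability of a response as well as its level. Double generalized linear models ([17]) describe this with two linear predictors. Proper dispersion models ([9]) provide an exact likelihood for the two predictors, and cover normal, positive, circular and proportional responses.

Antoniadis, Gijbels, Lambert-Lacroix and Poggi [1] developed penalized estimation in this framework. With $m$ coefficients in total, their Theorem 4.1 gives a local maximizer with error $O_P(\sqrt{m/n})$ if $m^4/n\to0$. Their Theorem 4.2 gives sparsity if $m^5/n\to0$. Both need tuning parameters much larger than $\sqrt{m/n}$. These growth conditions go back to [6]. The proofs in [1] use Fisher-orthogonality to treat mean and dispersion separately, and then apply [20].

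### 1.2. How many coefficients can be estimated jointly?

Weaker growth conditions are known under other assumptions. For generalized linear models with constant dispersion, [5] allows $m\gg n$ under conditions on matrix sup-norms and on curvature throughout a neighbourhood. For the same models, [10] recovers a support of size $s$ when $n\gtrsim s^3\ln m$. For normal responses with log-linear variance, [15] proves oracle properties of a three-stage method when $s$ is polynomially smaller than $\sqrt n$ and the design has bounded directional moments. See also [21] for a cross-fitted method.

The general theory of [7] reaches $m\ln m/n\to0$ in unpenalized problems. It assumes a matrix envelope for the curvature, valid on a whole neighbourhood and negative definite on average. Our counterexamples show that its assumptions cannot be deduced from bounded covariates and nondegenerate information.

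The exponent $2/3$ has appeared in unpenalized robust linear regression. Mammen [11] expands M-estimators under a leverage condition that reads $m^{3/2}\ln n/n\to0$ for balanced designs. Huber [8, Chapter 7] observed that small biases in many coefficients can add up to a large bias in one fitted value when $m^{3/2}/n\to\infty$. These are the closest precedents for our sufficient condition and for our counterexamples, respectively.

Under the regularity conditions in the Appendix and the tuning conditions of Section 3, our contributions are the following.

(i) We replace $m^4/n\to0$ and $m^5/n\to0$ by $s^3/n^2\to0$ and $s\ln m\,(\ln n)^5/n\to0$, and improve the rate to $\sqrt{s/n}$. No sub-Gaussianity, incoherence or upper eigenvalue bound is imposed on the design.

(ii) We show that $s^3/n^2\to0$ is sharp over this class of models and designs, with no logarithmic gap.

(iii) For the normal model with linear mean and log-linear variance, under the margins (3.3), we show that the sharp condition is $s^3/(n^2\ln n)\to0$.

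Section 2 describes the model and the estimator. Section 3 proves the positive results and Section 4 their sharpness. Section 5 discusses their scope.

## 2. Generalized proper dispersion models: estimation and variable selection

### 2.1. Joint modelling of mean and dispersion

Let $\Omega$ be an open interval. A regular unit deviance is a twice continuously differentiable function $d$ on $\Omega^2$ that vanishes on the diagonal, is positive off it, and has $\partial_\mu^2d(y,\mu)>0$ at $y=\mu$. A regular proper dispersion model consists of the densities
$$c(\phi)V(y)^{-1/2}\exp\{-d(y,\mu)/(2\phi)\},\qquad \mu\in\Omega,\ \phi>0,\tag{2.1}$$
where $V$ is the unit variance function.

We observe i.i.d. copies $(Y_i,X_i,Z_i)$, $1\le i\le n$, of $(Y,X,Z)$. Given $X\in\mathbb R^p$ and $Z\in\mathbb R^q$, the response has density (2.1) with
$$g(\mu)=X^T\beta_0,\qquad h(\phi)=Z^T\gamma_0 .$$
The family and the links $g,h$ are fixed. The dimensions, the coefficients and the covariate law may depend on $n$.

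Put $\theta=(\beta,\gamma)$ and $m=p+q\ge2$. Let $U$ be the $2\times m$ matrix with $U\theta=(X^T\beta,Z^T\gamma)^T$. The log-likelihood $\ell$ is defined on the open set where all $U_i\theta$ lie in $g(\Omega)\times h((0,\infty))$. We write $L=-\ell/n$.

### 2.2. The penalized log-likelihood

For a set $\mathcal P$ of penalized coordinates, let
$$J(\theta)=\frac1n\ell(\theta)-\sum_{j\in\mathcal P}p_{\lambda(j)}(|\theta_j|),$$
where $\lambda(j)$ equals $\lambda_1$ for mean coefficients and $\lambda_2$ for dispersion coefficients. The penalty is concave, nondecreasing and continuously differentiable on $(0,\infty)$. For a fixed $c_0\in(0,1]$ it satisfies
$$c_0\lambda\min(t,\lambda)\le p_\lambda(t)\le\lambda t,\qquad t\ge0.\tag{2.2}$$
This covers SCAD ([4]) and MCP ([19]) with fixed shape parameter $a$. For both, $p'_\lambda(t)=0$ when $t\ge a\lambda$.

## 3. Theoretical results

Let $S$ contain the coordinates that are nonzero in $\theta_0$ or unpenalized. Write $s=|S|=s_1+s_2\ge1$, where $s_1$ counts mean coordinates and $s_2$ dispersion coordinates. Let $\lambda_-$ and $\lambda_+$ be the smaller and the larger of $\lambda_1,\lambda_2$, and define
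$$\theta_{\min}=\min_{j\in S\cap\mathcal P}|\theta_{0j}|,\qquad a_n=\max_{k=1,2}p'_{\lambda_k}(\theta_{\min}/2),\qquad \rho=\frac sn+\sqrt s\,a_n .$$
If $S\cap\mathcal P$ is empty, put $\theta_{\min}=\infty$ and $a_n=0$. Unpenalized maximum likelihood is the case $\mathcal P=\emptyset$, $\lambda_1=\lambda_2=1$.

Let $\Gamma$ be the Fisher information of one observation. Let $\Pi$ be the $m\times m$ matrix equal to $(\Gamma_{SS})^{-1}$ on $S\times S$ and zero elsewhere. The linear approximation to the error of the oracle estimator is $\Delta=-\Pi\nabla L(\theta_0)$.

**Theorem 3.1.** *Suppose that the conditions in the Appendix hold, that*
$$\frac{s^3}{n^2}\to0,\qquad \frac{s\ln m\,(\ln n)^5}{n}\to0,\tag{3.1}$$
*and that*
$$\frac{\lambda_-}{\sqrt{\ln m/n}}\to\infty,\qquad\frac{\theta_{\min}}{\lambda_+}\to\infty,\qquad a_n=O(n^{-1/2}),\qquad sa_n\to0.\tag{3.2}$$
*Then, with probability tending to one, $J$ has a local maximizer $\hat\theta$, which can be chosen so that $\|\hat\theta-\theta_0-\Delta\|_2=O_P(\rho)$. In particular*
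$$\|\hat\theta-\theta_0\|_2=O_P(\sqrt{s/n}),\qquad\|\hat\theta-\theta_0\|_\infty=O_P(\sqrt{\ln m/n}+\rho),$$
$$\|\hat\beta-\beta_0\|_2=O_P(\sqrt{s_1/n}+\rho),\qquad\|\hat\gamma-\gamma_0\|_2=O_P(\sqrt{s_2/n}+\rho).$$

**Theorem 3.2.** *Assume in addition that $\lambda_-/\rho\to\infty$. Then, with probability tending to one, $\operatorname{sign}\hat\theta_j=\operatorname{sign}\theta_{0j}$ for all $j\in\mathcal P$. In particular $\hat\theta_{S^c}=0$.*

The normal model tolerates slightly more coefficients.

**Theorem 3.3.** *Consider the normal model with $g(\mu)=\mu$ and $h(\phi)=\ln\phi$, and the SCAD or MCP penalty. Assume the conditions in the Appendix, except that $X^T\beta_0$ need not be bounded. Suppose that, for some $\varepsilon>0$ and all large $n$,*
$$s\ln m\le n^{1-\varepsilon},\qquad n^{\varepsilon}\sqrt{\ln m/n}\le\lambda_-\le\lambda_+\le n^{-\varepsilon}\theta_{\min}.\tag{3.3}$$
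*If $s^3/(n^2\ln n)\to0$, then with probability tending to one $J$ has a local maximizer, which can be chosen so that $\|\hat\theta-\theta_0\|_2=O_P(\sqrt{s/n})$.*

**Remark 3.1.** For SCAD and MCP, $\theta_{\min}/\lambda_+\to\infty$ gives $a_n=0$ and $\rho=s/n$ for large $n$. The growth and tuning assumptions of Theorem 4.1 of [1] then imply those of both Theorems 3.1 and 3.2. Our regularity conditions ask for one more derivative of the links than those of [1]. They also include a bound on the deviance, which holds for all six families in Table 1 of [1].

**Remark 3.2.** Some condition relating the tuning parameters to $s/n$ is needed for selection. Take the normal model of Theorem 3.3 with $s$ unpenalized mean coefficients, a full-rank design, $Z=1$ and a penalized $\gamma_0=0$. At a local maximizer with $\gamma=0$, the vector $\beta$ is the least squares estimator, so $\partial_\gamma L=s/(2n)+O_P(n^{-1/2})$. If $s/\sqrt n\to\infty$ and $\lambda_2\le s/(4n)$, this violates the first-order condition $|\partial_\gamma L|\le\lambda_2$.

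The proofs expand $J$ around $\tilde\theta=\theta_0+\Delta$. A ball of radius $\sqrt{s/n}$ around $\theta_0$ allows a predictor to move by $s/\sqrt n$. Around $\tilde\theta$, a radius of order $\rho$ suffices, and predictors move only by $\sqrt s\rho$.

We use the notation and the three lemmas of the Appendix. Constants $c,C>0$ may change from line to line, but do not depend on $n$ or on the number $T$ below.

**Proof of Theorem 3.1.** *Step 1: a basic inequality.* Let $\mathcal K(\delta)=\mathbb E\,k_1(U_1\delta)\ge0$ be the Kullback–Leibler divergence between $\theta_0$ and $\theta_0+\delta$. With $\omega$ and $w_i$ as in Lemma A.2, put
$$\mathcal E(\delta)=\mathcal K(\delta)+\lambda_-\sum_{j\notin S}\min(|\delta_j|,\lambda_-),$$
$$\Xi(\delta)=L(\tilde\theta+\delta)-L(\tilde\theta)-\nabla L(\tilde\theta)^T\delta-\mathcal K(\delta),$$
$$\mathcal W(\delta)=\frac1n\sum_{i=1}^n|w_i||U_i\delta|+\mathbb E_0\big(|w_0||U_0\delta|\big).$$

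By Lemma A.2, with probability tending to one, $\|\Delta\|_\infty\le\theta_{\min}/4$ and $\|\omega\|_\infty\le c_0\lambda_-/2$. For $j\in S\cap\mathcal P$, distinguishing $|\delta_j|\le\theta_{\min}/4$ from the opposite case gives
$$p_{\lambda(j)}(|\tilde\theta_j+\delta_j|)-p_{\lambda(j)}(|\tilde\theta_j|)\ge-a_n|\delta_j|-4\lambda_+\delta_j^2/\theta_{\min}.$$
For $j\notin S$ we have $\tilde\theta_j=0$. We use (2.2) and $|\delta_j|\le\min(|\delta_j|,\lambda_-)+\delta_j^2/\lambda_-$. Since $\omega_S=0$, Lemma A.2(b) yields
$$J(\tilde\theta)-J(\tilde\theta+\delta)\ge\frac{c_0}2\mathcal E(\delta)-|\Xi(\delta)|-\mathcal W(\delta)-\sqrt s\,a_n\|\delta\|_2-b_n\|\delta\|_2^2,\tag{3.4}$$
where $b_n=\|\omega\|_\infty/\lambda_-+4\lambda_+/\theta_{\min}=o_P(1)$. We also have
$$\|\delta_{S^c}\|_1\le\{\mathcal E(\delta)+\|\delta\|_2^2\}/\lambda_-.\tag{3.5}$$

*Step 2: the remainder.* Let $\mathcal D,r,R,\tau$ be as in Lemma A.3. Suppose that the second and third derivatives of $f_i$ are bounded by $\Lambda M_i$ on a convex set containing the closed $v_0$-neighbourhood of $U_i\mathcal D$. In the identity
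$$f_i(z+v)-f_i(z)-\nabla f_i(z)^Tv=\int_0^1(1-t)\,v^T\nabla^2f_i(z+tv)\,v\,dt,$$
replacing $z=U_i\Delta$ by $z=0$ changes the value by at most $\Lambda M_i|U_i\Delta||v|^2$. At $z=0$, the left side has gradient bounded by $\Lambda M_i|v|$, and its value at $v=U_i\delta$ has mean $\mathcal K(\delta)$. Lemmas A.2(a) and A.3 therefore give
$$\sup_{\mathcal D}|\Xi|=O_P\big(\Lambda rR\sqrt\tau+\Lambda r^2n^{-1/8}\ln n\big).\tag{3.6}$$

*Step 3: localization.* For fixed $T\ge1$, consider the compact set
$$\mathcal D_T=\{\delta:\ \|\delta\|_1\le v_0/K,\ \mathcal E(\delta)\le T^2\rho^2\}.$$
On this set $|U\delta|\le v_0$, so Lemma A.1(c) gives $\|\delta\|_*\le CT\rho$. By (3.2), $\rho/(\sqrt s\lambda_-)\to0$. Hence (3.5) gives, for large $n$,
$$\|\delta\|_1\le CT\sqrt s\rho=CT(s^{3/2}/n+sa_n)\to0 .$$
The $\ell_1$ constraint is thus inactive, and $\mathcal E=T^2\rho^2$ on the boundary of $\mathcal D_T$.

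Apply (3.6) with $\Lambda=C$, $r=CT\rho$ and $R=C\sqrt s\,r$. Since $s\tau\to0$, we get $\sup_{\mathcal D_T}|\Xi|=o_P(\rho^2)$.

Fix $\alpha>0$. By the Cauchy–Schwarz inequality, Lemma A.2(b) and the last bound of Lemma A.3, there is $C_\alpha$, independent of $T$, such that $\sup_{\mathcal D_T}\mathcal W\le C_\alpha T\rho^2$ with probability at least $1-\alpha$ for large $n$. So with probability at least $1-2\alpha$, the right side of (3.4) is at least
$$\{c_0T^2/2-(C_\alpha+C)T-1\}\rho^2$$
on the whole boundary. This is positive for large $T$. The maximum of $J$ over $\tilde\theta+\mathcal D_T$ is then attained in the interior.

Choose $\hat\theta$ to be a local maximizer in $\tilde\theta+\mathcal D_T$, for the smallest integer $T$ for which one exists. We have shown that this $T$ is $O_P(1)$, so $\|\hat\theta-\tilde\theta\|_2=O_P(\rho)$. The other assertions follow from $\mathbb E\Delta_j^2=\Pi_{jj}/n\le C/n$, from Lemma A.2(a), and from $\rho=O(\sqrt{s/n})$. □

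**Proof of Theorem 3.2.** It suffices to argue on the event $\delta=\hat\theta-\tilde\theta\in\mathcal D_T$, with $T$ fixed. Lemmas A.1–A.3 give
$$\|\nabla L(\hat\theta)\|_\infty\le\|\omega\|_\infty+\frac Cn\sum_{i=1}^n\big(|w_i|+M_i|U_i\delta|\big)+C\,\mathbb E_0|w_0|=O_P(\sqrt{\ln m/n}+\rho),$$
which is $o_P(\lambda_-)$.

Suppose that $j\notin S$ and $t=|\hat\theta_j|>0$. Then $t\le CT\rho\le c_0\lambda_-/2$ for large $n$. With $\lambda=\lambda(j)$, stationarity, concavity and (2.2) give
$$|\partial_jL(\hat\theta)|=p'_\lambda(t)\ge\frac{p_\lambda(\lambda)-p_\lambda(t)}{\lambda-t}\ge\frac{c_0\lambda_-}2 .$$
Hence, with probability tending to one, there is no such $j$. The signs on $S\cap\mathcal P$ are correct because $\|\hat\theta-\theta_0\|_\infty=o_P(\theta_{\min})$. □

**Proof of Theorem 3.3.** Up to a term free of $(u,t)$,
$$f_i(u,t)=(Y_i-\mu_i-u)^2e^{-t}/(2\phi_i)+t/2 .$$
The law of $(f_i,U_i)$ does not involve $\beta_0$. The lemmas and Theorem 3.1 therefore hold without a bound on $X^T\beta_0$.

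Theorem 3.1 handles those $n$ for which $s^3\le n^2/\ln n$, so assume the opposite. For large $n$ we then have
$$a_n=0,\qquad\rho=s/n\le n^{-3/10},\qquad\tau/\rho^2\le s\tau\ln n\le n^{-\varepsilon}(\ln n)^6 .$$
Put $\eta=\min(\varepsilon,1/4)/20$, $R_1=n^\eta/K$ and $R_2=\eta\ln n/K$, and redefine
$$\mathcal D_T=\{\delta:\ \|\delta_\beta\|_1\le R_1,\ \|\delta_\gamma\|_1\le R_2,\ \mathcal E(\delta)\le T^2\rho^2\}.$$

The conditional divergence is $k_i(u,t)=\{(1+u^2/\phi_i)e^{-t}-1+t\}/2$. Minimizing over either argument shows that
$$k_i(u,t)\ge c\{\ln(1+u^2)+\min(t^2,|t|)\}.\tag{3.7}$$
The ratio $\ln(1+u^2)/u^2$ decreases in $|u|$. On $\mathcal D_T$ we have $|u|\le n^\eta$ and $|t|\le\eta\ln n$, and hence
$$\mathcal K(\delta)\ge c\ln n\,\big(\|\delta_\beta\|_*^2/R_1^2+\|\delta_\gamma\|_*^2/R_2^2\big).$$
In particular $\|\delta\|_*\le CTn^\eta\rho$. By (3.5), $\|\delta_{S^c}\|_1\le CT^2n^{2\eta}\rho^2/\lambda_-\to0$. It follows that
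$$\frac{\|\delta_\beta\|_1}{R_1}+\frac{\|\delta_\gamma\|_1}{R_2}\le CT\Big(\frac{s^3}{n^2\ln n}\Big)^{1/2}+o(1)\to0 .$$
So again $\mathcal E=T^2\rho^2$ on the boundary of $\mathcal D_T$.

The bound (3.6) applies with $\Lambda=Cn^{3\eta}$, $r=CTn^\eta\rho$ and $R=Cn^\eta$. It gives
$$\sup_{\mathcal D_T}|\Xi|=O_P\big(n^{5\eta}\{\rho\sqrt\tau+\rho^2n^{-1/8}\ln n\}\big)=o_P(\rho^2).$$
Also $b_n=O_P(n^{-\varepsilon})$, so $b_n\|\delta\|_2^2=o_P(\rho^2)$ uniformly on $\mathcal D_T$.

It remains to bound $\mathcal W$. Let $\chi(v)=\min(|v|^2,1)$. By (3.7), $\mathbb E\chi(U\delta)\le CT^2\rho^2$. By Lemma A.3, the empirical mean of $\chi(U_i\delta)$ differs from this expectation by $o_P(\rho^2)$, uniformly on $\mathcal D_T$. For $v\in U_i\mathcal D_T$,
$$|v|\le\chi(v)^{1/2}+Cn^\eta\chi(v)^{3/4}.$$
Hölder's inequality and Lemma A.2(b) now give
$$\sup_{\mathcal D_T}\mathcal W\le T\,O_P(\rho^2)+O_P(n^\eta\rho^{5/2}).$$
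The first $O_P$ factor does not depend on $T$, and the last term is $o_P(\rho^2)$.

As in Step 3 above, (3.4) yields a local maximizer with $\|\hat\theta-\tilde\theta\|_2=O_P(n^\eta\rho)=o_P(\sqrt{s/n})$. □

## 4. Sharpness of the growth conditions

In this section all coefficients are nonzero and are penalized by SCAD or MCP, with $\lambda_1=\lambda_2=\lambda=n^{-2/5}$. The constants in the regularity conditions depend on the number $c_*$ below, but not on $n$.

**Theorem 4.1.** *For every $c_*>0$ there is a sequence of inverse Gaussian models, with $g(\mu)=1/\mu$, $h(\phi)=\ln\phi$ and $s=m\le c_*n^{2/3}$, that satisfies all assumptions of Theorem 3.1 except $s^3/n^2\to0$. With probability tending to one, neither $J$ nor $\ell$ has any local maximizer.*

In this example the solution leaves the parameter space. In the next one the parameter space is all of $\mathbb R^m$.

**Theorem 4.2.** *For every $c_*>0$ there is a sequence of normal models with $s=m\le c_*(n^2\ln n)^{1/3}$ that satisfies all assumptions of Theorem 3.3 except $s^3/(n^2\ln n)\to0$. With probability tending to one:*

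*(i) $J$ has no local maximizer with $\|\beta-\beta_0\|_2\le n$ and $\|\gamma-\gamma_0\|_2\le n^{-1/7}$;*

*(ii) $\ell$ has no stationary point with $\|\beta-\beta_0\|_2\le n$.*

Since $\sqrt{s/n}=o(n^{-1/7})$, part (i) shows that the conclusion of Theorem 3.3 fails.

Both constructions use a one-way layout with one extra cell, in the spirit of Huber's observation. Let $p\ge16$ be a power of 4, and let $H$ be the $p\times p$ Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$. This matrix is symmetric with entries $\pm1$. Let $\sigma$ be the Kronecker product of two factors $(1,1,-1,-1)^T$ and further factors $(1,1,1,1)^T$. Then
$$H^2=pI,\qquad H\mathbf 1=\sqrt p\,\mathbf 1,\qquad H\sigma=\sqrt p\,\sigma,\qquad\mathbf 1^T\sigma=0 .$$

An observation falls in cell $0$ with probability $\nu/p$, and otherwise uniformly in one of the cells $1,\dots,p$. Put $N=n/p$. For the choices of $p$ and $\nu$ below, Bernstein's inequality shows that with probability tending to one the cell counts satisfy
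$$N_0=(1+o(1))\nu N,\qquad\max_{k\ge1}|N_k/N-1|\le C\sqrt{\ln n/N}.\tag{4.1}$$
We condition on such counts and write $\bar Y_k$ for the cell means.

Any local maximizer of $J$ satisfies
$$\nabla L(\theta)=-\pi,\qquad|\pi_j|\le\lambda,\qquad\pi_j\theta_j\ge0,\qquad\pi_j=0\ \text{ if }|\theta_j|\ge a\lambda.\tag{4.2}$$
A stationary point of $\ell$ satisfies (4.2) with $\pi=0$.

**Proof of Theorem 4.1.** *The model.* Choose $c_*n^{2/3}/8<p\le c_*n^{2/3}/2$ and $\nu=1/\ln n$. Put
$$\kappa=K_0(2\sigma-\mathbf 1)/\sqrt p+\mathbf 1/p,\qquad K_0=2(8/c_*)^{3/2}.$$
Let $X$ be the $k$th column of $H$ in cell $k\ge1$, and $X=H\kappa$ in cell $0$. Take $\beta_0=(2\cdot\mathbf 1+\sigma)/\sqrt p$, $Z=1$ and $\gamma_0=1$, so that $\phi=e$.

The mean predictors are the entries of $b=H\beta$ in cells $1,\dots,p$, and $\kappa^Tb$ in cell $0$. Their true values are $b^0=2\cdot\mathbf 1+\sigma$ and $2$. The covariates are bounded, $\mathbb EXX^T\succeq I/2$ and $\theta_{\min}=p^{-1/2}$. So the stated assumptions hold.

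*The cellwise estimates.* Put $\hat b_k=1/\bar Y_k$ and $\hat b=(\hat b_1,\dots,\hat b_p)^T$. The mean $\bar Y_k$ is inverse Gaussian with dispersion $\phi/N_k$, and ([18], [16])
$$\mathbb E\hat b_k=b_k^0+\phi/N_k,\qquad N_k(\hat b_k-b^0_k)^2/(\phi\hat b_k)\sim\chi_1^2 .$$
Solving the quadratic in $\hat b_k-b^0_k$ gives $\mathbb E|\hat b_k-b_k^0|^6\le CN^{-3}$. By Rosenthal's inequality, $\mathbb E|x^T(\hat b-\mathbb E\hat b)|^6\le CN^{-3}$ for every unit vector $x$. By (4.1),
$$\|\mathbb E\hat b-b^0-\phi\mathbf 1/N\|_2^2\le Cp\ln n/N^3\to0 .$$
A union bound therefore gives, uniformly over any $O(p)$ deterministic vectors $x$ of bounded norm,
$$x^T(\hat b-b^0)=\phi\,x^T\mathbf 1/N+o_P(1).$$
Taking the coordinate vectors, the columns of $H/\sqrt p$, and $\kappa$, we obtain
$$\|\hat b-b^0\|_\infty=o_P(1),\quad\|H\hat b/p-\beta_0\|_\infty=o_P(p^{-1/2}),\quad\kappa^T\hat b=2-\frac{eK_0p^{3/2}}n+o_P(1).\tag{4.3}$$

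*The unconstrained solution.* Up to a constant, $L=\{e^{-\gamma}D(\beta)+\gamma\}/2$, where
$$D(\beta)=\frac1n\sum_iY_i(X_i^T\beta-1/Y_i)^2 .$$
With probability tending to one, $N_k\bar Y_k\ge N/4$ for all $k\ge1$, and so $Q=n^{-1}\sum_iY_iX_iX_i^T\succeq I/4$. Let $\beta^*$ minimize the quadratic $D$ over $\mathbb R^p$, and put $b^*=H\beta^*$. The inequality $D(\beta^*)\le D(H\hat b/p)$ gives
$$\frac N4\|b^*-\hat b\|_2^2\le N_0\bar Y_0(\kappa^T\hat b-\hat b_0)^2=O_P(\nu N).$$
Thus $\|b^*-\hat b\|_2=o_P(1)$. By (4.3), $\|\beta^*-\beta_0\|_\infty=o_P(p^{-1/2})$, and $\kappa^Tb^*<-3$ with probability tending to one. Hence $\beta^*$ is outside the parameter space.

*No other solution.* Suppose that $(\beta,\gamma)$ satisfies (4.2). Then $Q(\beta-\beta^*)=-e^\gamma\pi_\beta$ and $|1-e^{-\gamma}D(\beta)|\le2\lambda$. Using $\pi_\beta^T\beta\ge0$ and $\|\beta^*\|_1\le4\sqrt p$, we find
$$(1-2\lambda)e^\gamma\le D(\beta^*)+(\beta-\beta^*)^TQ(\beta-\beta^*)\le D(\beta_0)+4\lambda\sqrt p\,e^\gamma .$$
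Since $D(\beta_0)\sim e\chi_n^2/n$ and $\lambda\sqrt p\to0$, this gives $e^\gamma\le3$ with probability tending to one.

Let $k$ be the number of coordinates with $|\beta_j|<a\lambda$. Then
$$\frac{\sqrt k}{2\sqrt p}\le\|\beta-\beta^*\|_2\le12\|\pi_\beta\|_2\le12\lambda\sqrt k .$$
For large $n$ this forces $k=0$ and $\beta=\beta^*$, which is impossible. □

**Proof of Theorem 4.2.** *The model.* Choose $p=q$ and $\nu$ with
$$\frac{c_*}8(n^2\ln n)^{1/3}<p\le\frac{c_*}2(n^2\ln n)^{1/3},\qquad\nu=\min\Big\{\frac12,\frac18\Big(\frac{c_*}8\Big)^3\Big\}.$$
For $\alpha>0$ put $H_\alpha=H-(1-\alpha)\mathbf 1\mathbf 1^T/\sqrt p$. Then $H_\alpha\mathbf 1=\alpha\sqrt p\,\mathbf 1$ and $H_\alpha H_{1/\alpha}=pI$. We take
$$\alpha=n^{-2},\qquad\alpha'=\nu N/\sqrt p\asymp(\ln n)^{-1/2}.$$
In cell $k\ge1$, let $X$ and $Z$ be the $k$th columns of $H_\alpha$ and $H_{\alpha'}$. In cell $0$, let $X=\mathbf 1$ and $Z=-\mathbf 1$. Set $\beta_0=2n\mathbf 1$ and $\gamma_0=\sigma/\sqrt p$.

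The covariates are bounded by 2, and $|Z^T\gamma_0|\le1$. Both second moment matrices dominate $\nu I$: cell $0$ supplies the direction $\mathbf 1$, and the other cells supply its orthogonal complement. Condition (3.3) holds with $\varepsilon=1/20$.

*The random quantities.* Let $\bar\epsilon_k$ be the average error in cell $k$, and $\hat\phi_k$ the cell variance with divisor $N_k$. Sums over $k$ below run from 1 to $p$. Note that $p/N\asymp n^{1/3}(\ln n)^{2/3}$.

For $k\ge1$, $N_k\hat\phi_ke^{-\sigma_k}\sim\chi^2_{N_k-1}$. So $\ln\hat\phi_k$ has mean $\sigma_k-2/N_k+O(N^{-2})$ and variance $O(1/N)$. Moreover $\sum_k\bar\epsilon_k$ is centred normal with variance of order $p/N$. With probability tending to one, we therefore have $|\bar\epsilon_0|\le1$, $c\le\hat\phi_k\le C$ for all $k$, and
$$\sum_k\ln\hat\phi_k=-(2+o(1))\frac pN,\qquad2\le\Big|\sum_k\bar\epsilon_k\Big|\le n^{1/5}.\tag{4.4}$$

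On this event, suppose that there is a point $(\beta,\gamma)$ of the kind excluded in (i) or (ii). In cell $k$, let $t_k$ be its log-variance and $u_k$ its fitted mean minus $\bar Y_k$. Up to a constant,
$$nL=\frac12\sum_{k=0}^pN_k\{t_k+e^{-t_k}(\hat\phi_k+u_k^2)\}.\tag{4.5}$$

*The mean equations.* All $\beta_j\ge n$, so $\pi_\beta=0$ and
$$N_ke^{-t_k}u_k=-\frac{N_0e^{-t_0}u_0}{\alpha\sqrt p},\qquad k\ge1.\tag{4.6}$$
Hence $u_1,\dots,u_p$ have a common sign. Their sum is $\alpha\sqrt p\,\mathbf 1^T(\beta-\beta_0)-\sum_k\bar\epsilon_k$, and the first term is at most $p/n$ in absolute value. So
$$1\le\sum_k|u_k|\le2n^{1/5},\qquad|u_0|\le n\sqrt p+1\le n^2.\tag{4.7}$$

*The dispersion penalty.* In case (i), $\pi_{\gamma,j}\neq0$ implies $|\gamma_j-\gamma_{0j}|\ge1/(2\sqrt p)$. There are at most $4pn^{-2/7}$ such coordinates, so $\|\pi_\gamma\|_1\le n^{-1/60}$ for large $n$. In case (ii), $\pi_\gamma=0$. In both cases $y=H_{1/\alpha'}\pi_\gamma$ satisfies
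$$\|y\|_\infty\le2\|\pi_\gamma\|_1=o(1),\quad\|y\|_2^2\le\frac{p\lambda\|\pi_\gamma\|_1}{\alpha'^2}\le n^{4/15},\quad|\mathbf 1^Ty|\le\frac{\sqrt p\|\pi_\gamma\|_1}{\alpha'}=o\Big(\frac pN\Big).$$
With (4.1) and the Cauchy–Schwarz inequality, this gives $\sum_k(N/N_k)y_k=o(p/N)$.

*The dispersion equations.* Put $F_k=N_k\{1-e^{-t_k}(\hat\phi_k+u_k^2)\}$. For $k\ge1$ the equations read $F_k=F_0/(\nu N)-2Ny_k$. Since $F_0\le N_0$,
$$e^{-t_k}(\hat\phi_k+u_k^2)\ge1-x_k,\qquad x_k=\frac{N_0/(\nu N)-2Ny_k}{N_k}.\tag{4.8}$$
The bounds on $y$ show that
$$\max_k|x_k|=o(1),\qquad\sum_kx_k=(1+o(1))\frac pN,\qquad\sum_kx_k^2=o\Big(\frac pN\Big).$$
Taking logarithms in (4.8) gives $t_k\le\ln\hat\phi_k+C|u_k|+x_k+x_k^2$. By (4.4) and (4.7), $\sum_kt_k\le-(1+o(1))p/N$. The design imposes $\sum_kt_k=-\nu Nt_0$, and so
$$t_0\ge(1+o(1))\frac{p^3}{\nu n^2}\ge7\ln n .$$

Finally, (4.7) and (4.8) give $e^{t_k}\le n$ for $k\ge1$. Substituting in (4.6) yields $\sum_k|u_k|\le\sqrt p\,n^{-2}$, which contradicts (4.7). □

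## 5. Further discussion

### 5.1. The role of Fisher-orthogonality

In the model of Theorem 4.2, (4.1) bounds the eigenvalues of $n^{-1}\sum_iX_iX_i^T$ away from zero. Least squares, unweighted or with the true weights, therefore has error $O_P(\sqrt{s/n})$. The function (4.5) is coercive, so the joint maximum likelihood estimator exists. By part (ii), its error in $\beta$ exceeds $n$ with probability tending to one. By translation equivariance this holds for every $\beta_0$, including $\beta_0=0$.

The proof shows how this happens. Every ordinary cell has a small variance bias of the Neyman–Scott type ([12]). These biases add up in the fitted log-variance of cell $0$, which then receives almost no weight. Yet that cell carries nearly all the information on one direction of $\beta$. At this dimension, orthogonality no longer makes estimation of the mean insensitive to estimation of the dispersion.

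### 5.2. Scope of the results

As in [1], the positive results assert the existence of a suitable local maximizer. They do not say that it is global, or that a given algorithm finds it. Sharpness refers to the worst design permitted by the conditions, and particular designs may allow more coefficients. We do not claim that the factor $(\ln n)^5$ in (3.1) is optimal.

## Appendix: Regularity conditions and auxiliary lemmas

**Conditions.** The constant $K$ and the compact set in Condition 1 do not depend on $n$.

1. Almost surely $\|X\|_\infty,\|Z\|_\infty\le K$, and $U\theta_0$ lies in a compact subset of $g(\Omega)\times h((0,\infty))$.
2. The eigenvalues of $\mathbb EXX^T$ and $\mathbb EZZ^T$ are at least $1/K$.
3. The links are three times continuously differentiable, with nonvanishing first derivatives.
4. The function $d(y,\cdot)$ is three times continuously differentiable. For each compact $\Omega_0\subset\Omega$ there is a constant $C$ with $|\partial_\mu^kd(y,\mu')|\le C\{1+d(y,\mu)\}$ for all $y\in\Omega$, $\mu,\mu'\in\Omega_0$ and $0\le k\le3$.

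Condition 4 holds for the families below. In each case, uniformly for $\mu$ in a compact set, $d$ and its first three $\mu$-derivatives are bounded by $C(1+B)$, and $B\le C(1+d)$.

| family | $d(y,\mu)$ | $B(y)$ |
|---|---|---|
| normal | $(y-\mu)^2$ | $y^2$ |
| gamma | $2\{y/\mu-\ln(y/\mu)-1\}$ | $y+\lvert\ln y\rvert$ |
| inverse Gaussian | $(y-\mu)^2/(\mu^2y)$ | $y+1/y$ |
| lognormal | $(\ln y-\ln\mu)^2$ | $(\ln y)^2$ |
| von Mises | $2\{1-\cos(y-\mu)\}$ | $0$ |
| simplex | $(y-\mu)^2/\{y(1-y)\mu^2(1-\mu)^2\}$ | $1/\{y(1-y)\}$ |

**Notation.** Let $\mu_i,\phi_i$ be the true parameters of observation $i$. Let $f_i(v)$ be its negative log-density at the predictor pair $U_i\theta_0+v$, and put
$$\xi_i=\nabla f_i(0),\qquad A_i=\nabla^2f_i(0),\qquad W_i=\mathbb E(A_i\mid U_i),$$
$$M_i=1+d(Y_i,\mu_i),\qquad k_i(v)=\mathbb E\{f_i(v)-f_i(0)\mid U_i\}.$$
The index $i=0$ denotes an independent extra observation, and $\mathbb E_0$ integrates over it alone. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$ and $\|\delta\|_*^2=\mathbb E|U\delta|^2$. Conditions 1 and 2 give $|U\delta|\le K\|\delta\|_1$ and $\|\delta\|_2\le C\|\delta\|_*$.

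Besides symmetrization and Dudley's entropy bound, we use three inequalities.

* *Rosenthal's inequality* ([13]). For independent centred $V_i$ and $\alpha\ge2$,
$$\mathbb E\Big|\sum_iV_i\Big|^\alpha\le C_\alpha\Big\{\Big(\sum_i\mathbb EV_i^2\Big)^{\alpha/2}+\sum_i\mathbb E|V_i|^\alpha\Big\}.$$
* *A maximal inequality* ([2, Lemma 8]). For independent $V_i\in\mathbb R^m$ and $m\ge2$,
$$\mathbb E\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_\infty\le C\Big(\ln m\,\max_j\sum_i\mathbb EV_{ij}^2\Big)^{1/2}+C\ln m\,\Big(\mathbb E\max_{i,j}V_{ij}^2\Big)^{1/2}.$$
* *Decoupling* ([3, Theorem 3.1.1]). Let $(O_i)$ be independent, with independent copy $(O_i')$. For a vector-valued kernel $\Psi$, any norm and $\alpha\ge1$,
$$\mathbb E\Big\|\sum_{i\ne k}\Psi(O_i,O_k)\Big\|^\alpha\le C_\alpha\mathbb E\Big\|\sum_{i\ne k}\Psi(O_i,O_k')\Big\|^\alpha.$$

**Lemma A.1.** *Under Conditions 1–4 there is $v_0>0$ with the following properties.*

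*(a) The first three derivatives of $f_i$ are bounded by $CM_i$ on $|v|\le2v_0$, and $\mathbb E(e^{M_i/C}\mid U_i)\le C$.*

*(b) $\mathbb E(\xi_i\mid U_i)=0$, and $\mathbb E(\xi_i\xi_i^T\mid U_i)=W_i$ is diagonal with diagonal entries in $[c,C]$.*

*(c) $k_i(v)\ge c|v|^2$ for $|v|\le v_0$.*

**Proof.** The function $1/c(\phi)$ is a finite Laplace transform in $1/(2\phi)$, and so is smooth. The chain rule and the conditions give the derivative bounds. The moment bound follows from $\mathbb E\exp\{d(Y,\mu)/(4\phi)\}=c(\phi)/c(2\phi)$.

By Condition 4, for parameters near $(\mu,\phi)$ the density and its first two derivatives are dominated by the integrable function
$$CV(y)^{-1/2}\{1+d(y,\mu)\}^2e^{-d(y,\mu)/(4\phi)}.$$
This gives the Bartlett identities and the continuity of the information. The off-diagonal entry of $A_i$ is a multiple of $\partial_\mu d$, which has mean zero.

The diagonal entries of $W_i$ are positive multiples of $\mathbb E(\partial_\mu d)^2$ and $\operatorname{Var}d(Y,\mu)$. The first is positive because $\partial_y\partial_\mu d=-\partial_\mu^2d\ne0$ at $y=\mu$. The second is positive because $d(\cdot,\mu)$ is continuous and nonconstant. Compactness gives (b). Part (c) follows from Taylor's formula after decreasing $v_0$. □

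In particular, $\Gamma=\mathbb E(U_1^TW_1U_1)$ satisfies $c\|\delta\|_*^2\le\delta^T\Gamma\delta\le C\|\delta\|_*^2$. Also $\mathbb E\max_iM_i^\alpha\le C_\alpha(\ln n)^\alpha$.

**Lemma A.2.** *Assume Conditions 1–4, $s\le n^{7/10}$ and $s\ln m\,(\ln n)^2\le n$.*

*(a) $\|\Delta\|_\infty=O_P(\sqrt{\ln m/n})$ and $\max_i|U_i\Delta|=o_P(n^{-1/8})$.*

*(b) With probability tending to one,*
$$\nabla L(\theta_0+\Delta)=\omega+\frac1n\sum_{i=1}^nU_i^Tw_i+\mathbb E_0(U_0^Tw_0),$$
*where $\omega_S=0$, $\|\omega\|_\infty=O_P(\sqrt{\ln m/n})$ and*
$$\frac1n\sum_{i=1}^n|w_i|^4+\mathbb E_0|w_0|^4=O_P\big((s/n)^4\big).$$

**Proof.** Call a vector $x$ admissible if it has at most $s+1$ nonzero entries and $\|x\|_*\le1$. Then $|Ux|\le C\sqrt s$, and $\mathbb E|Ux|^\alpha\le C_\alpha s^{\alpha/2-1}$ for $\alpha\ge2$.

We have $\Pi\Gamma\Pi=\Pi$ and $\|\Pi\|\le C$. Moreover $(I-\Pi\Gamma)^T\Gamma(I-\Pi\Gamma)\preceq\Gamma$ and $\Gamma_{jj}\le C$. Hence the columns of $\Pi$, of $I-\Pi\Gamma$ and of $s^{-1/2}\Pi U_i^T$ are admissible after division by a constant.

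(a) Put $G=\nabla L(\theta_0)=n^{-1}\sum_kU_k^T\xi_k$. For admissible $x_1,\dots,x_m$, the maximal inequality gives
$$\mathbb E\max_j|x_j^TG|\le C\sqrt{\frac{\ln m}n}+C\frac{\sqrt s\ln n\ln m}n\le C\sqrt{\frac{\ln m}n}.\tag{A.1}$$
This bounds $\|\Delta\|_\infty$.

Rosenthal's inequality gives $\mathbb E|x^TG|^\alpha\le C_\alpha n^{-\alpha/2}$ for admissible $x$, also when one summand is omitted. Put $\zeta_k=-\Pi U_k^T\xi_k$ and $\Delta_{(i)}=\Delta-\zeta_i/n$. Then
$$\mathbb E\big(|U_i\Delta_{(i)}|^\alpha\mid Y_i,U_i\big)\le C_\alpha(s/n)^{\alpha/2},\qquad|U_i\zeta_i|\le CsM_i.\tag{A.2}$$
Thus $\mathbb E|U_i\Delta|^\alpha\le C_\alpha(s/n)^{\alpha/2}$, and this also holds for $i=0$. A union bound with $\alpha=50$ proves (a).

(b) Put $B_i=U_i^TA_iU_i-\Gamma$ and $F=n^{-2}\sum_{i\ne k}B_i\zeta_k$. Separating the diagonal terms gives
$$\frac1n\sum_iU_i^TA_iU_i\Delta=\Gamma\Delta+F+\frac1{n^2}\sum_iU_i^TA_iU_i\zeta_i-\frac{\Gamma\Delta}n .$$
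The asserted identity therefore holds with
$$\omega=(I-\Gamma\Pi)(G+F),\qquad w_0=W_0U_0(\Pi F-\Delta/n),$$
$$w_i=\nabla f_i(U_i\Delta)-\xi_i-A_iU_i\Delta+A_iU_i\zeta_i/n\qquad(i\ge1).$$
The rows of $I-\Gamma\Pi$ indexed by $S$ vanish, so $\omega_S=0$. On the event $\max_i|U_i\Delta|\le v_0$ we have $|w_i|\le CM_i|U_i\Delta|^2+CM_i^2s/n$ for $i\ge1$. This bound has fourth moment at most $C(s/n)^4$.

The remaining claims follow from (A.1) once we show, for admissible vectors, that
$$\mathbb E(x^TF)^4\le Cs^2/n^4,\qquad\mathbb E\max_{j\le m}|x_j^TF|\le C\sqrt{\ln m/n}.\tag{A.3}$$
By decoupling we may replace $F$ by $F'=n^{-1}\sum_iB_i\Delta'_{(i)}$, where the primes refer to an independent sample. Let $\mathbb E'$ denote expectation given that sample. Put
$$t_i=|U_i\Delta'_{(i)}|,\qquad V_i(x)=(U_ix)^TA_iU_i\Delta'_{(i)}.$$
Then $x^TF'=n^{-1}\sum_i(V_i-\mathbb E'V_i)$, the summands are conditionally independent, and $|V_i|\le CM_i|U_ix|t_i$.

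By (A.2), $\mathbb EV_i^4\le Cs(s/n)^2$. By (A.2) and Minkowski's integral inequality, $\mathbb E(\mathbb E'V_i^2)^2\le C(s/n)^2$. Rosenthal's inequality, applied conditionally, now gives the first bound in (A.3).

For the second bound, $t^2\le1+t^8$ gives $V_i(x_j)^2\le CM_i^2(|U_ix_j|^2+st_i^8)$. Hence
$$\mathbb E\max_j\sum_i\mathbb E'V_i(x_j)^2\le Cn\{1+s(s/n)^4\}\le Cn .$$
Also $\mathbb E\max_it_i^8\le Cn(s/n)^4\le C$, so $\mathbb E\max_{i,j}V_i(x_j)^2\le Cs(\ln n)^2$. The maximal inequality, applied conditionally, and Jensen's inequality complete the proof as in (A.1). □

The last lemma uses the covering argument of Rudelson and Vershynin [14], which rests on Maurey's empirical method.

**Lemma A.3.** *Assume Conditions 1–4, and let $\tau=\ln m\,(\ln n)^5/n$. Let $\mathcal D\ni0$ be a deterministic set on which $\|\delta\|_*\le r$ and $\|\delta\|_1\le R$, with $R^2\tau\le r^2$. Suppose that $\psi_i(v)=\psi(Y_i,U_i,v)$ satisfies $\psi_i(0)=0$ and*
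$$|\psi_i(v)-\psi_i(v')|\le\Lambda M_i|v-v'|(|v|+|v'|),\qquad v,v'\in U_i\mathcal D .$$
*Then*
$$\mathbb E\sup_{\mathcal D}\Big|\frac1n\sum_i\psi_i(U_i\delta)-\mathbb E\psi_1(U_1\delta)\Big|\le C\Lambda rR\sqrt\tau,\qquad\mathbb E\sup_{\mathcal D}\frac1n\sum_i|U_i\delta|^2\le Cr^2 .$$

**Proof.** Fix the sample. Each $\delta\in\mathcal D$ is the mean of a random vector whose values are zero or signed coordinate vectors of length $R$. By Hoeffding's inequality, some average $\delta'$ of $k$ such vectors satisfies $\max_i|U_i(\delta-\delta')|\le CR\sqrt{\ln n/k}$. There are at most $(2m+1)^k$ such averages. In this metric the entropy of $\mathcal D$ at scale $u\le2KR$ is therefore at most $C(R/u)^2\ln n\ln m$.

Let $\hat r^2=\sup_{\mathcal D}n^{-1}\sum_i|U_i\delta|^2$. The map $\delta\mapsto(\psi_i(U_i\delta))_{i\le n}$ is Lipschitz from this metric to Euclidean space, with constant $2\sqrt n\,\Lambda\hat r\max_iM_i$. Apply symmetrization and Dudley's bound, stopped at scale $u=R/\sqrt n$. The first expectation in the lemma is then at most
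$$C\Lambda R\sqrt{\frac{\ln m\,(\ln n)^3}n}\;\mathbb E\big(\hat r\max_iM_i\big)\le C\Lambda R\sqrt\tau\,(\mathbb E\hat r^2)^{1/2}.$$
For $\psi_i(v)=|v|^2$ this gives $\mathbb E\hat r^2\le r^2+Cr(\mathbb E\hat r^2)^{1/2}$. Hence $\mathbb E\hat r^2\le Cr^2$, and both claims follow. □
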